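\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prb}{\mathsf{Pr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\parthead}[1]{\begin{center}\textbf{\Large #1}\end{center}}

\begin{document}
\title{Permanent Spatial Capture in CSMA/CA Networks with Propagation Delays and Unlimited Exponential Backoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study saturated IEEE~802.11 type nodes grouped into sites whose mutual propagation delays are whole numbers of backoff slots. Backoffs are geometric, and their mean is multiplied by $r\ge2$ after each collision, without limit. Propagation delay is known to cause short term unfairness. We prove that it can cause permanent unfairness. Suppose that the initial mean backoff $b$ is large and that every site holds more than an explicit constant times $b$ nodes. Then, almost surely, one site captures the channel for ever: the share of all other sites in the successful transmissions tends to zero. Every site can be the winner, and a delay of one slot is enough. The long run collision probability is that of the winner operating alone with no delay. For two sites the constant is sharp as $b\to\infty$: if both populations lie below their thresholds, the network is positive recurrent. The proofs concern the exact finite Markov model, including the misalignment of backoff counters, and use no decoupling approximation.
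\end{abstract}

\section{Introduction}

The IEEE~802.11 Distributed Coordination Function (DCF) was designed for cells that a signal crosses within one backoff slot. It is also used on rural and aerial links, where the propagation delay spans several slots. Bhattacharya and Kumar \cite{bk} studied this regime for equidistant transmitters. They showed that collisions misalign the backoff counters, observed that two distant nodes hold the channel in long alternating runs, and developed an approximate analysis for two nodes. They found that the collision probability levels off as the delay grows, and that a slot much shorter than the delay can be best for throughput. In their examples without delay, unfairness fades as nodes are added. In their example with delay, a larger initial window removes it.

This raises a basic question about larger networks: is the unfairness caused by propagation delay only short term? With unlimited backoff it is not. Long distance networks are naturally clustered, for instance into villages, and this creates a feedback that equidistant models hide. The nodes of a busy cluster back off until their own collision probability is just tolerable. A distant node has a longer vulnerable period, so its collision probability is not tolerable. It retreats, and leaves the cluster busier still.

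\medskip\noindent\textbf{Summary of contributions}

We analyze the detailed model of \cite{bk} with geometric backoffs, unlimited backoff stages, a multiplier $r\ge2$, and an arbitrary integer delay metric between sites. For all sufficiently large initial mean backoffs $b$, Theorem~\ref{thm} shows the following.
\begin{enumerate}
\item If every site $x$ has at least $(1+\varepsilon)\nu_xb$ nodes, where $\nu_x$ is explicit, then almost surely one site captures the channel permanently. The required size of $b$ does not depend on the populations, so adding nodes never restores fairness.
\item The long run collision probability is then that of the winning site in isolation. It shows no trace of the delays or of the starved nodes.
\item For two sites the threshold is sharp: if each has at most $(1-\varepsilon)\nu_xb$ nodes, the network is positive recurrent.
\end{enumerate}
Part~I describes the model and the theorem, Part~II proves it, and Part~III draws consequences for the slot duration and for large finite retry limits.

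\subsection{Related Work}

The fixed point analysis of DCF is due to Bianchi \cite{bianchi} and Kumar et al.\ \cite{kumar}. Ramaiyan et al.\ \cite{ramaiyan} connected its failure with short term unfairness, and Simo-Reigadas et al.\ \cite{simo} adapted it to long links. Space-time models of carrier sensing go back to Molle et al.\ \cite{molle}, and Gonsalves and Tobagi \cite{gonsalves} saw in Ethernet simulations that performance depends on station location. Starvation caused by an interference graph \cite{durvy} is a different effect; here every node hears every other.

The rigorous results closest to ours assume zero delay. Barletta and Borgonovo \cite{barletta} show that saturated exponential backoff is ergodic for every population when $b>r$. In their model lock-out requires $b\le r$, and transience requires $b=1$. Combes et al.\ \cite{combes} give stability and instability criteria in terms of the collision probability that a silent node would see. Mean field limits are justified under load restrictions in \cite{bordenave,cho}. We know of no earlier proof that propagation delay destroys ergodicity.

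Three ideas are borrowed. Lemma~\ref{lem:return} is an invasion criterion, in the spirit of \cite{combes} and of persistence theory in ecology \cite{schreiber}. Comparison arguments for the backoff equations appear in \cite{bordenave,cho}. The Appendix uses the principle that a conservative, order preserving evolution contracts in $L^1$ \cite{crandall}.

\parthead{Part I: The Model and the Main Result}

\section{A Markov Model of the System}

There is a finite set $\mathcal X$ of \emph{sites}. The delay between sites, in slots, is an integer valued metric $m(x,y)$ with maximum $M$. Site $x$ holds $n_x\ge1$ saturated nodes, and $n=\sum_xn_x$. We write $m(i,j)$ and $m(i,x)$ for delays involving the sites of nodes $i,j$. An acknowledgement for site $x$ takes $\zeta_x(y)$ slots to reach site $y$, where $\zeta_x$ is integer valued and $|\zeta_x(y)-\zeta_x(z)|\le m(y,z)$. The triple $(\mathcal X,m,\zeta)$ is the \emph{geometry}. Packets are long compared with $M$, and overlapping packets are lost.

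A node in backoff stage $k\ge0$ has mean backoff $b_k=br^k$, where $b>r\ge2$. At the start of a \emph{transmission cycle} the state consists of the mean backoffs $V_i$ and the \emph{misalignments} $Z_x$. Here $Z_x$ is the instant at which site $x$ resumes counting, defined up to a common shift, and $|Z_x-Z_y|\le m(x,y)$. A cycle runs as follows.
\begin{enumerate}
\item Each node $i$, at site $x$, draws an independent geometric $B_i\in\{1,2,\dots\}$ with mean $V_i$. It is scheduled at $A_i=Z_x+B_i$.
\item Node $i$ attempts if it has heard nothing earlier, that is, if $A_i\le A_j+m(i,j)$ for all $j$.
\item If only $i$ attempts, it succeeds. Then $V_i$ is reset to $b$, and $Z$ becomes $\zeta_x$.
\item Otherwise every attempting node multiplies its $V$ by $r$. Each $Z_y$ becomes $\max_j(A_j+m(j,y))$, the maximum being over the attempting nodes.
\end{enumerate}
With one node per site, equal delays and constant $\zeta_x$, these are the transition rules of \cite{bk}, apart from the backoff law and the retry limit.

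By the triangle inequality, every minimizer $l$ of $A_l+m(l,j)$ attempts. Two facts follow. Nodes that do not attempt have no effect on the cycle. Also, $i$ succeeds exactly when $A_j>A_i+m(i,j)$ for all $j\ne i$.

The nodes can succeed one after another from any state, so the chain has a single closed class. The term \emph{positive recurrent} refers to this class. The \emph{collision probability} up to cycle $u$ is the fraction of attempts that failed.

\section{Permanent Capture and Its Threshold}

For $x\ne y$ let $m=m(x,y)$ and $d=\zeta_x(y)-\zeta_x(x)\in[-m,m]$. With $\chi=\lambda/(e^\lambda-1)$, define
\begin{equation}\label{eq:f}
f_{xy}(\lambda)=(r-1)\bigl(1+(m-d)\lambda e^{-\lambda}\bigr)-r\bigl(\chi e^{-(m+d+1)\lambda}+(1-\chi)e^{-(2m+1)\lambda}\bigr).
\end{equation}
Lemma~\ref{lem:distance} identifies this as the rate at which the mean backoff of a silent node at $y$ grows, when $x$ attempts at total rate $\lambda$.

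The last bracket in \eqref{eq:f} is decreasing and at most $e^{-\lambda}$. So $f_{xy}$ increases strictly on $(0,1]$, starting from $-1$, and is at least $r-1-r/e>0$ on $[1,\infty)$. Let $\beta_{xy}$ be its unique zero. Put
\[
\mu(\beta)=\frac{\beta}{r-(r-1)e^\beta}\quad\text{for }0\le\beta<\beta_\infty:=\ln\frac r{r-1},\qquad \nu_x=\max_{y\ne x}\mu(\beta_{xy}).
\]
The function $\mu$ is increasing. In Bianchi's analysis, $\mu(\beta)b$ is the population that produces the attempt rate $\beta$.

To bound $\nu_x$, put $Q=e^{-\lambda}$. Then $f_{xy}$ is a convex combination of two values of $(r-1)(1+(2m-a)(1-Q))-rQ^{a+1}$ with $a\in[0,2m]$. This expression is concave in $a$. It is nonnegative at both endpoints once $e^\lambda\ge1+1/((r-1)(2m+1))$. Hence $\beta_{xy}<\beta_\infty$, and
\begin{equation}\label{eq:nu}
\nu_x<\frac1{2(r-1)m_x}<\beta_\infty,\qquad m_x:=\min_{y\ne x}m(x,y).
\end{equation}

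Given $\rho>0$, say that $x$ \emph{captures the channel} if the other sites have $O(u^{1-\rho})$ successes in the first $u$ cycles. The total number of successes grows linearly in $u$ (Lemma~\ref{lem:cycle}), so at most one site can do this.

\begin{theorem}\label{thm}
Fix $r\ge2$, $\varepsilon>0$ and a geometry with at least two sites. There are $b^*$ and $\rho>0$ such that the following hold for every $b\ge b^*$, all populations and every initial state.
\begin{enumerate}
\item[(a)] If $n_x\ge(1+\varepsilon)\nu_xb$ for a site $x$, then $x$ captures the channel with positive probability. In particular the chain is not positive recurrent.
\item[(b)] If $n_x\ge(1+\varepsilon)\nu_xb$ for every site, then almost surely exactly one site captures the channel, and the chain is transient. On the event that $x$ wins, the collision probability and each node's share of the successes converge in probability. The limits are their stationary values in the zero delay network formed by $x$ alone.
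\item[(c)] If there are two sites and $n_x\le(1-\varepsilon)\nu_xb$ for both, then the chain is positive recurrent.
\end{enumerate}
\end{theorem}

\parthead{Part II: Analysis}

The proof of (b) has two halves. Section~\ref{sec:perm} shows that a site which gets far enough ahead stays ahead for ever with probability at least $1/2$. Section~\ref{sec:chance} shows that, from any state, some site gets such a chance.

Constants $c,C>0$ may depend on the whole network, but not on the initial state. A constant is \emph{uniform} if it depends neither on $b$ nor on the populations.

\section{The System in the Backoff Time of One Site}

Misalignment rules out a common backoff clock, but each site has a clock of its own. Write
\[
\lambda_x=\sum_{i\in x}1/V_i,\qquad \Lambda=\sum_x\lambda_x,\qquad \Lambda_{-x}=\Lambda-\lambda_x .
\]
In one cycle, site $x$ counts $L_x$ slots, of which the first $H_x$ are idle and free of remote interference:
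\[
L_x=\min_j\bigl(A_j+m(j,x)\bigr)-Z_x,\qquad H_x=\Bigl(\min_j\bigl(A_j-m(j,x)\bigr)-Z_x-1\Bigr)^+ .
\]
With $B_{\min}=\min_jB_j$ we have
\begin{equation}\label{eq:L}
B_{\min}\le L_x\le B_{\min}+2M,\qquad 0\le L_x-H_x\le2M+1,\qquad 1/\Lambda\le\E B_{\min}\le1+1/\Lambda .
\end{equation}

Number the counted slots of $x$ consecutively across cycles, as $t=0,1,\dots$. Suppose slot $t$ is the $s$th of its cycle, and condition on the earlier cycles and on $\{s\le L_x\}$. This event is an intersection of conditions on single timers, so the timers stay independent. The nodes of $x$ therefore attempt in slot $t$ independently, with probabilities $1/V_i$. A lone attempt succeeds unless some remote timer falls in a window of at most $2M+1$ slots. So it succeeds with a conditional probability $c_t\ge1-(2M+1)\Lambda_{-x}$. Put
\[
I_t=c_t\prod_{i\in x}(1-1/V_i),\qquad \pi_t=r-1-rI_t .
\]
Then $I_t$ is the conditional probability of $\{s\le H_x\}$, and node $i$ succeeds in slot $t$ with probability $I_t/(V_i-1)$. Its drift in that slot is exactly
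\begin{equation}\label{eq:drift}
\E\Delta V_i=(r-1)-\frac{I_t\,(rV_i-b)}{V_i-1}=\pi_t+(b-r)\frac{I_t}{V_i-1}.
\end{equation}
We call $\pi_t$ the \emph{pressure} on the site. It is common to all its nodes, and $|\pi_t|\le r$. Its expected sum over a cycle, a function of the state, is
\begin{equation}\label{eq:P}
P_x=r\E(L_x-H_x)-\E L_x\le r(2M+1)-\E L_x .
\end{equation}

\begin{lemma}\label{lem:cycle}
In each cycle a success has probability at least $c$, and $\E\Delta V_i\le C$. After any cycle, $\E[1/\Lambda]\le b+r(M+1)$. Hence each site counts on average at most $C(u+1/\Lambda(0))$ slots in the first $u$ cycles.
\end{lemma}
\begin{proof}
Condition on the earliest scheduled node, with ties broken by index, and on its instant. Every other node $j$ independently falls within the next $M$ slots with probability at most $1-(1-1/V_j)^{M+1}$. So a success has probability at least $(1-1/b)^{n(M+1)}$, and a collision has probability at most $(M+1)\Lambda$. The new value of $\Lambda$ is at least $1/b$ after a success and at least $\Lambda/r$ after a collision. The rest follows from \eqref{eq:L}--\eqref{eq:P}.
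\end{proof}

\section{Starvation and Recovery of a Site}

The first lemma says that sustained pressure makes it unlikely that several nodes have small backoffs at once. It holds however the pressure depends on the past. Let $\alpha=r(r-1)$, and let $V_j(s)$ be the value at the start of slot $s$.

\begin{lemma}\label{lem:starve}
Fix a site, $J$ of its nodes, $\ell\ge1$ and a slot $s$. Put $\Gamma_s=\sum_{t<s}\pi_t/(\ell+\alpha(s-1-t))$. Then
\[
\E\bigl[e^{J\Gamma_s}\,\ind\{V_j(s)\le\ell\text{ for all $J$ nodes}\}\bigr]\le C_J,
\]
where $C_J$ depends only on $r$ and $J$.
\end{lemma}
\begin{proof}
Let $w_t=\ell+\alpha(s-t)$ and $g_t=\prod_jw_t/(w_t+V_j(t))$. Fix $t$ and write $w=w_{t+1}$. Replacing $w_t$ by $w$ multiplies the $j$th factor by
\[
1-\frac{\alpha V_j}{(w+\alpha)(w+V_j)}\le\exp\Bigl(-\frac{\alpha V_j}{w(w+V_j)}+\frac{\alpha^2}{w^2}\Bigr).
\]
Now let the slot take place. A collision multiplies the $j$th factor by $(w+V_j)/(w+rV_j)$, and a success multiplies it by $(w+V_j)/(w+b)$. The second number exceeds the first by at most $(rV_j-b)/w\le r(V_j-1)/w$. When $j$ succeeds, nobody else attempts. So the expected multiplier of the product is at most
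\[
\prod_j\Bigl(1-\frac{r-1}{w+rV_j}\Bigr)+\frac{JrI_t}w\le1-\frac{J\pi_t}w+\sum_j\frac{\alpha V_j}{w(w+V_j)}+\frac{J^2r^2}{w^2}.
\]
Combining the two steps, the conditional mean of $g_{t+1}$ is at most $g_t\exp(-J\pi_t/w+C_J'/w^2)$. The sum of the $1/w^2$ is bounded and $g_0\le1$, so $\E[g_se^{J\Gamma_s}]$ is bounded. On the stated event, $g_s\ge2^{-J}$.
\end{proof}

It follows that a node with a large backoff is under almost no upward pressure while a neighbour has a much smaller one.

\begin{lemma}\label{lem:attempt}
For each $\delta'>0$ there is $\varepsilon'>0$ with the following property. Suppose that $V_i=v$ at the start of some slot, and that $1\le\ell\le\varepsilon'v$. Consider the event that the next attempt of $i$ fails and that, up to this attempt, its site always contains a node with $V\le\ell$. This event has conditional probability at most $1/r+\delta'$.
\end{lemma}
\begin{proof}
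Call the starting slot $0$, and let $T=\lceil Rv\rceil$ with $e^{-R}<\delta'/2$. Let $\tau\le T$ be the first slot at which $i$ has already attempted, or all nodes of the site have $V>\ell$, or $T$ is reached. Since $\E\tau\le v$, the event has probability at most
\[
e^{-R}+\frac1v\,\E\sum_{t<\tau}(1-I_t)\le e^{-R}+\frac1r+\frac1{rv}\,\E\sum_{t<\tau}\pi_t .
\]
Lemma~\ref{lem:starve} with $J=1$ and a union bound over nodes give $\E[\Gamma_s\ind\{s<\tau\}]\le nC_1$. Let $S(j)=\sum_{l<j}1/(\ell+\alpha l)$. Then
\[
\sum_{s<\tau}\Gamma_s=\sum_{t<\tau}\pi_tS(\tau-1-t),\qquad \sum_{j<T}\bigl(S(T)-S(j)\bigr)\le T .
\]
Hence $S(T)\,\E\sum_{t<\tau}\pi_t\le(nC_1+r)T$. Finally, $S(T)\ge\alpha^{-1}\ln(1+\alpha R/\varepsilon')$, which tends to infinity as $\varepsilon'\to0$.
\end{proof}

For recovery we use the \emph{extended chain}, in which some nodes, but not all, may be \emph{absent}, with $V_i=\infty$. In the product topology the sets $\{\Lambda\ge a\}$, $a>0$, are compact, and the transition kernel and $P_x$ are continuous. The set of absent nodes never changes.

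\begin{lemma}\label{lem:return}
Let $\mathcal O$ be a set of nodes outside $x$. Assume that $P_x$ has negative mean under every stationary law of the extended chain in which all nodes of $x$ and of $\mathcal O$ are absent. Then there are $u_0$ and $V^\circ$ such that, for every $\theta>1$ close enough to $1$ and every $i\in x$,
\begin{equation}\label{eq:foster}
\E\bigl[V_i^\theta\text{ after $u_0$ cycles}\bigr]-V_i^\theta\le-\tfrac12V_i^{\theta-1}+C
\end{equation}
from every state in which the nodes of $\mathcal O$ have $V\ge V^\circ$.

If the assumption holds for every site with $\mathcal O=\emptyset$, then the chain is positive recurrent. It then reaches a fixed finite set in mean time at most $C\max_iV_i$.
\end{lemma}
\begin{proof}
Take a stationary law in which some $i\in x$ is present. By Lemma~\ref{lem:cycle}, $L_x$ is integrable. The drift of $\min(V_i,b_k)$ in a slot is \eqref{eq:drift} when $V_i<b_k$, and lies in $[-1,0]$ otherwise. Its stationary mean is zero. Letting $k\to\infty$ shows that the mean of $P_x$ equals $-(b-r)\Prb(i\text{ succeeds})<0$. Decomposing by the absent set, $P_x$ has negative mean under every stationary law with $\mathcal O$ absent.

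We claim that, for some $u_0$ and all extended states with $\mathcal O$ absent,
\begin{equation}\label{eq:avg}
\E\sum_{u<u_0}\max\bigl(P_x(u),-u_0\bigr)\le-1 .
\end{equation}
Otherwise, choose a violating state for each $u_0$ and average the laws of the first $u_0$ states. These averages are tight by Lemma~\ref{lem:cycle}. A limit is stationary and gives $\max(P_x,-R)$ a nonnegative mean for every $R$. As $P_x$ is bounded above, this is a contradiction.

An attempt in slot $t$ fails with probability at most $1-I_t$. So, over one cycle,
\[
\E\Delta V_i^\theta\le V_i^{\theta-1}\bigl(P_x+(r^\theta-r)(2M+1)\bigr)+b^\theta .
\]
Take $\theta\le2$ with $u_0(r^\theta-r)(2M+1)\le1/4$. If the initial $\Lambda$ is below a small constant $a$, then by \eqref{eq:L} and \eqref{eq:P} the first cycle outweighs the other $u_0-1$, and \eqref{eq:foster} follows. On the compact set $\{\Lambda\ge a\}$, continuity makes the left side of \eqref{eq:avg} at most $-3/4$ once $V^\circ$ is large. On this set node $i$ attempts within $u_0$ cycles with probability $O(1/V_i)$. Freezing the factor $V_i^{\theta-1}$ at its initial value therefore costs $O(1)$, and \eqref{eq:foster} follows again.

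Multiples of $u_0$ also satisfy \eqref{eq:avg}, so one $u_0$ serves all sites. By \eqref{eq:foster} and concavity, $(\sum_iV_i^\theta)^{1/\theta}$ has $u_0$-step drift at most $-c$ outside a finite set. Foster's criterion completes the proof.
\end{proof}

For a network with one site the assumption is vacuous. We recover its ergodicity for $b>r$ \cite{barletta}.

\section{The Attempt Rate of a Site and Its Effect at a Distance}

Fix a site $x$ and write $\lambda=\lambda_x$. The next two lemmas show that $\lambda$ is mostly at least Bianchi's value, however large $n_x$ is. Their proofs are in the Appendix.

Given $\nu$ with $n_x>\nu b$, define
\[
\Phi_\theta=\min\Bigl\{\sum_{i\in x}a_i^{1+\theta}V_i^\theta:\ 0\le a_i\le1,\ \sum_{i\in x}a_i\ge\nu b\Bigr\},\qquad \psi_k=\frac1b\sum_{i\in x}\min\Bigl(1,\frac{b_k}{V_i}\Bigr).
\]
The minimizer does not depend on $\theta$. It is $a_i=\min(1,\tau/V_i)$, with $\tau$ chosen so that $\sum_ia_i=\nu b$. Thus $\Phi_\theta=\sum_ia_i\min(V_i,\tau)^\theta$. For $\nu b\ge1$ and $1<\theta<\theta'$ this gives
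\begin{equation}\label{eq:Phi}
1/\lambda\le1+\Phi_\theta,\qquad \Phi_\theta\le C\,\Phi_{\theta'}^{\theta/\theta'}.
\end{equation}
In one cycle $\Phi_\theta$ grows by a factor of at most $r^\theta$.

\begin{lemma}\label{lem:tight}
Let $0<\nu'<\nu<\beta_\infty$. There are uniform constants $\theta_0\in(1,2]$, $c$ and $C$ with the following property. If $b$ is above a uniform bound, $\Lambda_{-x}$ is below a uniform positive bound, and $n_x>\nu b$, then in each slot of $x$
\[
b^{-\theta}\,\E\Delta\Phi_\theta\le C\min(1,\lambda)-c\,r^{k(\theta-1)}\ind\{\psi_k<\nu'\}\qquad(1<\theta\le\theta_0,\ k\ge0).
\]
\end{lemma}

\begin{lemma}\label{lem:rate}
Fix $0<\beta<\beta_\infty$, $\varepsilon_1>0$ and $\nu$. If $b$ is above a uniform bound, there is a function $\Xi\ge0$ of the stages at $x$ with the following drift in each slot of $x$, whenever $\Lambda_{-x}$ is below a uniform positive bound.
\begin{enumerate}
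\item[(i)] Suppose $\mu(\beta)<\nu<\beta_\infty$ and $n_x>\nu b$. Then $\E\Delta\Xi\le\varepsilon_1-\ind\{\lambda<\beta\}$, and $\Xi\le C(1+\Phi_{\theta_1})$. Here $\theta_1=(1+\theta_0)/2$, where $\theta_0$ comes from Lemma~\ref{lem:tight} and does not depend on $\varepsilon_1$.
\item[(ii)] Suppose $\nu<\mu(\beta)$ and at most $\nu b$ nodes of $x$ are present. Then $\E\Delta\Xi\le\varepsilon_1-\ind\{\lambda\ge\beta\}$, and $\Xi$ is bounded.
\end{enumerate}
\end{lemma}

Now fix $y\ne x$, with $m$ and $d$ as in \eqref{eq:f}. The misalignment $D=Z_y-Z_x$ is handled by the bounded correction
\[
Y=Y(\lambda,D)=(r-1)(m-D)-r\sum_{a=m+D+1}^{2m}e^{-a\lambda}.
\]

\begin{lemma}\label{lem:distance}
Over one cycle, $P_y+\E\Delta Y=(f_{xy}(\lambda)+o(1))\,\E L_x$ as $b\to\infty$ and $\delta\to0$. The error is uniform over all populations and all states with $\Lambda_{-x}=0$. For fixed $\beta>0$ it is also uniform over states with $\lambda\ge\beta$ and $\Lambda_{-x}\le\delta$.
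\end{lemma}
\begin{proof}
First let $\Lambda_{-x}=0$. Put $B=\min_{i\in x}B_i$ and $Q=\prod_{i\in x}(1-1/V_i)=e^{-\lambda}+O(1/b)$. Then $L_x=B$, $L_y=B+m-D$ and $H_y=(B-1-m-D)^+$. Hence $\E L_x=1/(1-Q)$ and $\E H_y=Q^{m+D+1}/(1-Q)$, which gives
\[
P_y=\bigl(r-1-re^{-(2m+1)\lambda}+o(1)\bigr)\E L_x+Y .
\]
The cycle is a success with probability $(\lambda e^{-\lambda}+o(1))\E L_x$, and then the new $D$ is $d$. After a collision the new $D$ is $m$, where $Y$ vanishes.

The change in $e^{-\lambda}$ is $o(1)$ in mean. Indeed, at most $1+\lambda$ nodes attempt on average and each changes $\lambda$ by at most $1/b$, while for large $\lambda$ the new value is at least $\lambda/r-1/b$. So the new $Y$ has mean $(\lambda e^{-\lambda}Y(\lambda,d)+o(1))\E L_x$. Adding the two expressions gives \eqref{eq:f}.

Outside nodes change nothing unless one of them has $B_j\le B+3M$. Given $B$, this has probability at most $\delta(B+3M)$, and the changes are then $O(B+M)$. For $\lambda\ge\beta$ the mean of $B^2$ is uniformly bounded, so the extra error is $O(\delta)$.
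\end{proof}

\section{Capture Is Permanent}\label{sec:perm}

\begin{proposition}\label{prop:perm}
Let $n_x\ge(1+\varepsilon)\nu_xb$. There is a uniform $\rho>0$ such that, for each small enough uniform $\delta>0$ and all $b$ above a uniform bound, there is $V^*$ with the following property. Start with all nodes of $x$ in stage $0$ and all others having $V\ge V^*$. Let $\sigma$ be the first cycle that begins with $\Lambda_{-x}>\delta$. Then $\Prb(\sigma=\infty)\ge1/2$. On $\{\sigma=\infty\}$, site $x$ almost surely captures the channel, and the convergence in Theorem~\ref{thm}(b) holds.
\end{proposition}

\begin{proof}
\emph{Step 1: positive mean pressure on the other sites.} By \eqref{eq:nu} we can choose $\beta$ and $\nu$ with
\[
\nu_x<\mu(\beta)<\nu<\min\bigl(\beta_\infty,(1+\varepsilon)\nu_x\bigr).
\]
Then $f_*=\min_{y\ne x}\inf_{\lambda\ge\beta}f_{xy}(\lambda)$ is positive. Fix $y\ne x$. We always have $P_y\ge-\E L_y\ge-(2M+1)\E L_x$. With Lemma~\ref{lem:distance}, this gives a uniform $C'$ such that, before $\sigma$,
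\[
P_y+\E\Delta Y\ge\bigl(f_*/2-C'\ind\{\lambda<\beta\}\bigr)\E L_x .
\]
Take $\Xi$ from Lemma~\ref{lem:rate}(i) with $\varepsilon_1=f_*/(4C')$, and put $\Theta=C'\Xi+\sup|Y|-Y\ge0$. Over each cycle before $\sigma$,
\begin{equation}\label{eq:Theta}
\E\Delta\Theta\le P_y-2\bar\pi\,\E L_y,\qquad \bar\pi:=\frac{f_*}{8(2M+1)} .
\end{equation}

\emph{Step 2: positive pressure in every long window.} Choose uniform $\eta_0>0$ and $\eta$ with $\eta_1:=(1+\eta_0)\theta_1/\theta_0<\eta<1$. Let $\mathcal E_T$ be the event that
\begin{equation}\label{eq:window}
\sum_{s\le t<s'}\pi_t\ge\bar\pi(s'-s)-T^\eta
\end{equation}
for every $y\ne x$ and all slots $s\le s'$ of $y$ up to the start of cycle $\min(\sigma,T)$. We show that $\Prb(\mathcal E_T^c)\le CT^{-\eta_0}$.

Since $\E L_x\le1+1/\lambda$, Lemma~\ref{lem:tight} bounds the drift of $\Phi_{\theta_0}$ per cycle by a constant. By the maximal inequality, $\Phi_{\theta_0}$ exceeds $T^{1+\eta_0}$ by cycle $\min(\sigma,T)$ with probability at most $CT^{-\eta_0}$. Stop the process if this happens, and also at $\min(\sigma,T)$. Until then, by \eqref{eq:Phi}, the mean of $B_{\min}$ and the current and next values of $\Theta$ are at most $R=CT^{\eta_1}$.

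Let $\xi$ be the sum of $\bar\pi-\pi_t$ over the slots of $y$ in one cycle. Then $|\xi|\le CL_y$, and \eqref{eq:Theta} says that $\E[\xi+\Delta\Theta]\le-\bar\pi\E L_y$. Take $\vartheta=c/R$ with $c$ small. As $B_{\min}$ is geometric, \eqref{eq:L} gives $\E[\xi^2e^{\vartheta|\xi|}]\le CR\,\E L_y$. Therefore
\[
\E\bigl[e^{\vartheta\xi}(1+\vartheta(\Theta+\Delta\Theta))\bigr]\le1+\vartheta\Theta-(\bar\pi\vartheta-C\vartheta^2R)\E L_y\le1+\vartheta\Theta .
\]
Apply the maximal inequality to the resulting supermartingale, started at each of the first $T$ cycles. Outside an event of probability $CTe^{-c\ln^2T}$, every sum of consecutive $\xi$'s is at most $R\ln^2T$. By the geometric tail of $B_{\min}$, the same holds for every cycle length. This gives \eqref{eq:window} for large $T$.

\emph{Step 3: the other sites never regroup.} Let $T/2<s\le T$ and $\ell=T^\eta$. Suppose that $\mathcal E_T$ holds and that slot $s$ of $y$ comes no later than the start of cycle $\sigma$. Summation by parts in \eqref{eq:window} gives
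\[
\Gamma_s\ge\frac{\bar\pi}\alpha\ln\frac{\alpha s}\ell-1\ge\kappa\ln T-1,\qquad \kappa:=\min\Bigl(\frac12,\ \eta_0,\ \frac{\bar\pi(1-\eta)}\alpha\Bigr).
\]
By Lemma~\ref{lem:starve}, for any $J$ given nodes of $y$,
\begin{equation}\label{eq:J}
\Prb\bigl(\mathcal E_T,\ \text{slot $s$ is no later than the start of cycle $\sigma$},\ \text{all $J$ have }V(s)\le T^\eta\bigr)\le CT^{-\kappa J}.
\end{equation}
The exponent $\kappa$ is uniform. Fix $J\ge2/\kappa$, and require $J/b\le\delta/(2|\mathcal X|)$.

Suppose that $T_0\le\sigma<\infty$, with $T_0$ large. At the start of cycle $\sigma$, some $y\ne x$ has $\lambda_y>\delta/|\mathcal X|$. This happens at a slot $s\ge T_0$ of $y$. Let $T$ be the power of two with $T/2<s\le T$. Since $n/T^\eta\le\delta/(2|\mathcal X|)$, at least $J$ nodes of $y$ have $V\le T^\eta$. Summing \eqref{eq:J} over $y$, $s$ and the sets of nodes gives
\[
\Prb(T_0\le\sigma<\infty)\le C\sum_{T=2^j\ge T_0}\bigl(T^{-\eta_0}+T^{-1}\bigr)\le\frac14
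\]
for large $T_0$, whatever $V^*$ is. Now take $V^*\ge n/\delta$ so large that an outside node attempts in the first $T_0$ cycles with probability at most $1/4$. Lemma~\ref{lem:cycle} allows this. Thus $\Prb(\sigma=\infty)\ge1/2$.

Fix $V^\circ\ge b$. Call a cycle \emph{disturbed} if it precedes $\sigma$ and begins with some outside node having $V\le V^\circ$. By Step 2 and \eqref{eq:J} with $J=1$, slot $s$ of $y$ begins a cycle disturbed by a node of $y$ with probability at most $Cs^{-\kappa}$. By Lemma~\ref{lem:cycle}, $y$ counts more than $T^{1+\kappa/2}$ slots in $T$ cycles with probability at most $CT^{-\kappa/2}$. So, with $\rho=\kappa/4$,
\begin{equation}\label{eq:dist}
\E[\text{number of disturbed cycles among the first $T$}]\le CT^{1-2\rho}.
\end{equation}
By Borel--Cantelli along powers of two, this number is almost surely $O(T^{1-\rho})$. On $\{\sigma=\infty\}$ every outside success is followed by a disturbed cycle, so $x$ captures the channel.

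\emph{Step 4: the winner behaves as if alone.} Apply Lemma~\ref{lem:return} with $\mathcal O$ the set of all outside nodes. Its assumption is vacuous. For $i\in x$, \eqref{eq:foster} holds from each undisturbed cycle before $\sigma$. From any state, the left side of \eqref{eq:foster} is at most $CV_i^{\theta-1}$. Sum over blocks of $u_0$ cycles, and use H\"older's inequality, \eqref{eq:dist} and $\E V_i(u)\le C(u+1)$:
\[
\E\sum_{u<\min(\sigma,T)}V_i(u)^{\theta-1}\le CT+C\,(T^2)^{\theta-1}(T^{1-2\rho})^{2-\theta}\le C'T
\]
for $\theta$ close to $1$.

Consider the empirical law of the first $T$ states, on $\{\sigma=\infty\}$. Along any sequence of $T$ on which the averages of the $V_i^{\theta-1}$, $i\in x$, stay bounded, these laws are tight. Their limits are almost surely stationary for the extended chain, by the martingale law of large numbers. In each limit the nodes of $x$ are present and, by \eqref{eq:dist}, all others are absent. There is only one such stationary law, that of $x$ alone. By the last display and Markov's inequality, the empirical law converges to it in probability. The numbers of attempts and successes in a cycle are bounded and have continuous conditional means, so their averages converge too.
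\end{proof}

\section{Some Site Always Gets Its Chance}\label{sec:chance}

Proposition~\ref{prop:perm} does not exclude a coalition of sites that keeps every site partly suppressed, or an endless rotation of coalitions. The next result does. It holds for all $b>r$ and all populations.

\begin{proposition}\label{prop:chance}
From any state with $\max_iV_i\le v$, with probability at least $c$ the chain reaches within $Cv$ cycles a state in which all nodes of some site are in stage $0$.
\end{proposition}

\begin{proof}
We use induction on the number of sites. From a finite set of states, all nodes reach stage $0$ in $n$ cycles with probability at least $c$. The case of one site therefore follows from Lemma~\ref{lem:return}.

Suppose there are at least two sites. For a small $\varepsilon_2>0$ chosen below, call a state \emph{parked} if all nodes of some site $z$ have $V\ge\varepsilon_2\max_iV_i$.

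\emph{Parked states.} Let $v'=\max_iV_i$. By induction and Lemma~\ref{lem:cycle}, with probability at least $c$ the network without $z$ reaches the target within $Cv'$ cycles and $Cv'$ slots per site. Given such an evolution, $z$ counts $O(v')$ slots by \eqref{eq:L}. So its nodes all stay silent with probability at least $c$. In that case the full network follows the same evolution. It remains to reach a parked state or a fixed finite set, in $O(v)$ cycles, with probability at least $c$.

\emph{One round.} Start from a state that is not parked and has $\max_iV_i=v\ge v_0$. Fix a large integer $R$, and let $R'$ be a large constant multiple of $R$. End the round as soon as one of the following occurs:
\begin{enumerate}
\item the state is parked, or $\max_iV_i\le v/(rR')^2$ (the round is then \emph{good});
\item $\max_iV_i>R'v$;
\item $\lceil Rv\rceil$ cycles have elapsed.
\end{enumerate}
The final maximum is always at most $rR'v$. We choose the constants so that the round is good with probability at least $1/2$.

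The drift of $\sum_iV_i$ per cycle is bounded. By the maximal inequality, ending 2) has probability at most $1/4$ if $R'/R$ is a large enough constant.

For ending 3), let $k_-$ be the largest stage with $b_k\le v/(rR')^2$, and $k_+$ the largest with $b_k\le R'v$. Then $k_+-k_-=O(\ln R)$. Fix a node, with initial stage $k_0$. Let $N_k$ be its expected number of entries to stage $k$ in the round, counting the start. Let $O_k$ be the expected number of slots it spends there. For $k\ge1$,
\[
O_k\le b_kN_k,\qquad N_{k+1}\le O_k/b_k+\ind\{k_0=k+1\}.
\]
Throughout the round every site has a node with $V\le\ell:=\varepsilon_2R'v$. Choose $\delta'$ with $(1+r\delta')^{R+k_+-k_-}\le2$. If $\varepsilon_2$ is small and $v_0$ is large, Lemma~\ref{lem:attempt} applies at all stages $k\ge k_--R\ge1$. It gives
\[
N_{k+1}\le(1/r+\delta')N_k+\ind\{k_0=k+1\}.
\]
The round contains $O(Rv)$ slots on average, so some $k\in[k_--R,k_-)$ has $O_k\le Cv$. Since $b_{k_0}\le v$, these inequalities give $O_l\le b_lN_l\le2(rC+1)v$ for $k<l\le k_+$. Thus the nodes together spend $O(v\ln R)$ slots on average in stages above $k_-$, with an implied constant independent of $R$. Ending 3) requires at least $Rv$ such slots. For large $R$ it has probability at most $1/4$.

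\emph{Iteration.} Repeat rounds until the state is parked or $\max_iV_i<v_0$. Put $a=\ln(rR')$. Until then, the increments of $\ln\max_iV_i$ over rounds are dominated by independent variables equal to $a$ or $-2a$, each with probability $1/2$. With probability at least $c$, the sum of the first $j$ such variables is at most $-aj/4$ for every $j$. On this event the round lengths decrease geometrically. The rounds then end after $O(v)$ cycles, with $\max_iV_i=O(v)$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}

Take $\rho$ and $\delta$ that work in Proposition~\ref{prop:perm} for every site, with $\delta<\min_y\nu_y$.

Suppose all nodes of $x$ are in stage $0$. Fix $i\in x$ and an outside node $j$ with $V_j<V^*$. If $B_i=B_j=1$ and all other timers exceed $2M+1$, then exactly $i$ and $j$ collide. In the next cycle $i$ may succeed in the same way. These two cycles have probability at least $c$, and they raise the stage of $j$ by one. A bounded number of repetitions produces an initial state for Proposition~\ref{prop:perm}.

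\emph{(a)} All nodes of $x$ can be brought to stage $0$ with positive probability, so $x$ captures the channel with positive probability. In a positive recurrent chain every node would almost surely have a positive success rate.

\emph{(b)} A \emph{trial} consists of the attempt in Proposition~\ref{prop:chance}, then the cycles just described, then waiting for $\sigma$. From every state, a trial ends with $\sigma=\infty$ with probability at least $c$. A failed trial ends at a finite stopping time. So almost surely some trial succeeds, and Proposition~\ref{prop:perm} gives the capture and the convergence.

In the successful trial $\Lambda_{-x}\le\delta<n_y/b$ for ever, for every $y$. So states with all nodes in stage $0$ are visited only finitely often. They are accessible from every state, and hence no state is recurrent.

\emph{(c)} Let the sites be $x$ and $y$. Take a stationary law of the extended chain with $y$ absent. Choose $\beta<\beta_{xy}$ with $\mu(\beta)>(1-\varepsilon)\nu_x$. By stationarity, Lemma~\ref{lem:rate}(ii) gives $\E[L_x\ind\{\lambda\ge\beta\}]\le\varepsilon_1\E L_x$. The function $f_{xy}$ is bounded, and increasing on $(0,\beta]$. Lemma~\ref{lem:distance} therefore gives, with a uniform $C$,
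\[
\E P_y\le\bigl(f_{xy}(\beta)+C\varepsilon_1+o(1)\bigr)\E L_x .
\]
This is negative for small $\varepsilon_1$ and large $b$. The same holds with the sites exchanged, so Lemma~\ref{lem:return} applies. \hfill$\square$

\parthead{Part III: Implications for the Protocol}

\section{Slot Duration and Retry Limit}

A slot longer than every propagation delay puts all nodes in one site. Lemma~\ref{lem:return}, Theorem~\ref{thm} and \eqref{eq:nu} show what is lost by choosing a shorter slot.

\begin{corollary}
Fix $r\ge2$ and a geometry, and let $b$ be large enough. With one site, the network is positive recurrent for every population. With two or more sites, one of them almost surely captures the channel as soon as $n_x\ge b/(2(r-1)m_x)$ for every $x$.
\end{corollary}

Now suppose, as in \cite{bk}, that a collision in stage $K$ discards the packet and resets the stage. The chain is then finite, so capture cannot be permanent. It still governs horizons shorter than the largest backoff.

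\begin{corollary}
Fix a network and an initial state as in Theorem~\ref{thm}(b), and impose a retry limit $K$. Let $u_K\to\infty$ and $u_K/b_K\to0$ as $K\to\infty$. Then the largest share of any site in the successes of the first $u_K$ cycles tends to $1$ in probability.
\end{corollary}
\begin{proof}
The limited and unlimited chains agree until a node passes stage $K$. By Lemma~\ref{lem:cycle} and the maximal inequality, this happens within $u_K$ cycles with probability $O(u_K/b_K)$.
\end{proof}

\noindent\textbf{Observations:}
\begin{enumerate}
\item For $r=2$, two sites and equidistant receivers ($d=0$), solving $f_{xy}=0$ gives the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$m$&1&2&3&5&10\\\hline
$\nu_x$&0.34&0.18&0.12&0.073&0.037\\\hline
\end{tabular}
\end{center}
At the IEEE~802.11b value $b=16.5$, the first entry corresponds to about six nodes per site. This is only an illustration, since $b^*$ has not been computed.
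\item If the sites are equally populated and above threshold, the limiting collision probability does not depend on the delays at all. This is an exact counterpart of the levelling off seen in \cite{bk}. A moderate collision probability is therefore no evidence of fairness.
\item Enlarging the initial window only postpones capture to a proportionally larger population.
\end{enumerate}

\section{Conclusion}

Under unlimited exponential backoff with geometric timers and a large initial window, propagation delay between crowded sites hands the channel permanently to one of them. For two sites we located the asymptotic threshold exactly. We have not treated uniformly distributed backoffs, small initial windows, or the long run behavior under a small retry limit. Positive recurrence with three or more sites also remains open; there, several small sites might jointly starve another.

\section{Appendix}

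Throughout, $\Lambda_{-x}\le\delta$. In any slot of $x$, an attempt by node $i$ then fails with probability
\begin{equation}\label{eq:gamma}
\gamma_i=1-c_t\prod_{j\in x,\,j\ne i}(1-1/V_j)=1-e^{-\lambda}+O(\delta+1/b).
\end{equation}
All constants in this Appendix are uniform.

\subsection{Proof of Lemma~\ref{lem:tight}}

Let $N=\nu b$, and let $a$ and $\tau$ describe the current minimizer. Keep $a$ after the slot, except that a successful node may take any weight, at a cost of at most $b^\theta$. This gives
\begin{equation}\label{eq:fixed}
\E\Delta\Phi_\theta\le b^\theta\min(1,\lambda)-\sum_i(1-\gamma_ir^\theta)\,a_i^{1+\theta}V_i^{\theta-1}.
\end{equation}

If $\tau<b$, then $\lambda=N/\tau>\nu$ and $\psi_k\ge\nu$. Moreover $\sum_ia_i^{1+\theta}V_i^{\theta-1}\le Nb^{\theta-1}=\nu b^\theta$, so the claim holds.

If $\tau\ge b$, then $a_i\ge b/V_i$, so $\lambda\le\nu<\beta_\infty$. By \eqref{eq:gamma} we can choose $\theta_0>1$, a bound on $\delta$ and a bound on $b$ such that $\gamma_ir^{\theta_0}\le1-c$. This proves the claim when $\psi_k\ge\nu'$.

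Suppose that $\psi_k<\nu'$. Then $\tau>b_k$, and fewer than $\nu'b$ nodes have $V_i\le b_k$. So the nodes with $V_i>b_k$ have total weight at least $(\nu-\nu')b$. If half of this amount lies on nodes with $a_i\ge1/2$, the sum in \eqref{eq:fixed} is at least $c\,b\,b_k^{\theta-1}$, as required.

Otherwise the nodes with $a_i<1/2$ have total weight $A\ge(\nu-\nu')b/2\ge1$. Each has $a_iV_i=\tau$. When one of them succeeds, give it weight $1$ and multiply all other weights by $1-1/(2N)$. The total weight is still at least $N$. Compared with \eqref{eq:fixed}, the cost falls by at least $(A-\frac12)\tau^\theta/(2N)\ge A\tau^\theta/(4N)$. Such a success has probability at least $cA/\tau$. The extra negative drift is at least $cA^2\tau^{\theta-1}/(4N)\ge c'\,b\,b_k^{\theta-1}$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:rate}}

Let $q_k$ be the total attempt rate of the nodes of $x$ in stages $k$ and above, so that $q_0=\lambda$. With $\omega_0=1$ and $\omega_k=r^k-r^{k-1}$, we have $\psi_k=\sum_{j\le k}\omega_jq_j$.

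\emph{The mean drift.} For a nonnegative, nonincreasing sequence $q$, put $\gamma=1-e^{-q_0}$ and
\[
h_k=\sum_{j\ge k}r^{-j}(q_j-q_{j+1})=r^{-k}q_k-(r-1)\sum_{j>k}r^{-j}q_j\ \ge0 .
\]
Define
\[
G_0(q)=(1-\gamma)q_0-(1-\gamma/r)h_0,\qquad G_k(q)=\gamma r^{-k}(q_{k-1}-q_k)-(1-\gamma/r)h_k\quad(k\ge1).
\]
If every $\gamma_i$ equalled $\gamma$, then $b\,\E\Delta q_k$ would equal $G_k(q)$. Three properties follow directly from the formulas.
\begin{enumerate}
\item \emph{Order.} If $q\ge p$ and $q_k=p_k$, then $G_k(q)\ge G_k(p)$. Indeed, for fixed $\gamma$ the coefficients of $q_j$, $j\ne k$, are nonnegative. For $k\ge1$, $G_k$ also increases with $\gamma$.
\item \emph{Conservation.} For summable $q$ we have $\sum_k\omega_kh_k=q_0$, and hence $\sum_k\omega_kG_k(q)=0$. Also $\omega_k|G_k(q)|\le2q_{k-1}$ for $k\ge1$.
\item \emph{Equilibria.} For $0<s<\beta_\infty$, the sequence $q^s_k=s(1-e^{-s})^k$ satisfies $G(q^s)=0$ and $\sum_k\omega_kq_k^s=\mu(s)$.
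\end{enumerate}

\emph{A smoothed deficit.} Fix $0<s_1<s_2<\beta_\infty$ and an integer $k_1$. Put
\[
W=\sum_{k\le k_1}\omega_k\varphi_k(q_k),\qquad \varphi_k(v)=\int_{s_1}^{s_2}(q_k^s-v)^+\,ds .
\]
Each $\varphi_k$ is nonincreasing, vanishes on $[1,\infty)$, and has a Lipschitz derivative. Let $\hat q_k=\min(q_k,2r)$. We claim that, uniformly as $b\to\infty$ and $\delta\to0$,
\begin{equation}\label{eq:taylor}
b\,\E\Delta\varphi_k(q_k)\le\varphi_k'(q_k)\,G_k(\hat q)+o(1).
\end{equation}
If $q_k\ge2r$, its next value is at least $q_k/r-1/b\ge1$, and both main terms vanish.

Otherwise, when $k\ge1$, ignore the upward moves of enough nodes in stage $k-1$ that the remaining ones have total rate $\hat q_{k-1}-q_k+O(1/b)$. This can only increase the left side. The resulting increment of $q_k$ has second moment $O(b^{-2})$. By \eqref{eq:gamma} and monotonicity in $\gamma$, its mean is at least $(G_k(\hat q)-o(1))/b$. The same holds for $k=0$ with nothing ignored. Taylor's formula gives \eqref{eq:taylor}.

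Fix $s\in[s_1,s_2]$. Let $\mathcal D=\{k:\hat q_k<q_k^s\}$ and $p=\min(\hat q,q^s)$. For $k\notin\mathcal D$, order gives $G_k(p)\le G_k(q^s)=0$. By conservation, $\sum_{k\in\mathcal D}\omega_kG_k(p)\ge0$. For $k\in\mathcal D$, order gives $G_k(\hat q)\ge G_k(p)$. Summing \eqref{eq:taylor}, we obtain
\begin{equation}\label{eq:W}
b\,\E\Delta W\le-\int_{s_1}^{s_2}\sum_{k\in\mathcal D,\ k\le k_1}\omega_k\bigl(G_k(\hat q)-G_k(p)\bigr)\,ds+\varepsilon_3 .
\end{equation}
Every summand is nonnegative. The error $\varepsilon_3$ is $O(\sum_{k\ge k_1}q_k^{s_2})+o(1)$. It can be made as small as we wish by taking first $k_1$ large, and then $b$ large and $\delta$ small.

\emph{Part (i).} Take $s_1=\beta$, and choose $s_2$ and $\nu'$ with $\mu(s_2)<\nu'<\nu$. By Lemma~\ref{lem:tight}, for a large uniform $k$, a multiple of $\Phi_{\theta_1}$ has drift at most $\varepsilon_1/2-\ind\{\psi_k<\nu'\}$.

Suppose that $\lambda<\beta$ and $\psi_k\ge\nu'$. Then $\hat q=q$, $0\in\mathcal D$, and $\sum_{j\le k}\omega_j(q_j-p_j)\ge\nu'-\mu(s_2)$. Hence
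\[
G_0(q)-G_0(p)=(1-\gamma/r)(r-1)\sum_{j\ge1}r^{-j}(q_j-p_j)\ge c\,r^{-2k}.
\]
This bound does not depend on $k_1$. By \eqref{eq:W}, a multiple of $W$ has drift at most $\varepsilon_1/2-\ind\{\lambda<\beta,\ \psi_k\ge\nu'\}$. Let $\Xi$ be the sum of the two multiples.

\emph{Part (ii).} Take $s_1<s_2<\beta$ with $\mu(s_1)>\nu$. Choose $k$ with $\sum_{j\le k}\omega_jq_j^{s_1}>\nu$, and take $k_1\ge k$. Since $\sum_j\omega_j\hat q_j\le\nu$, the set $\mathcal D$ has a least element $j\le k$. If $\lambda\ge\beta$, then $j\ge1$, $p_0=s$ and $p_{j-1}=q_{j-1}^s$. Therefore
\[
G_j(\hat q)-G_j(p)\ge(e^{-s_2}-e^{-\beta})\,r^{-j}\,(q_{j-1}^s-q_j^s)\ge c .
\]
By \eqref{eq:W}, a multiple of $W$ serves as $\Xi$. \hfill$\square$

\end{document}
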